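# An Asymptotic Approximation Scheme for Translating Convex Polygons into Slightly Enlarged Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the packing of arbitrary convex polygons, by translations only, into square bins. For every fixed $\epsilon>0$ we give a deterministic polynomial time algorithm that uses at most $(1+\epsilon)\mathrm{OPT}+c_\epsilon$ bins of side $1+\epsilon$. Here OPT is the minimum number of unit bins and $c_\epsilon$ depends only on $\epsilon$. The polygons may have any aspect ratios, directions and numbers of vertices. Unless $P=NP$, the enlargement of the bins cannot be avoided. As a consequence, we can translate convex polygons into an axis-parallel rectangle whose area is at most $1+\epsilon$ times the minimum, plus a constant depending on $\epsilon$ times the product of the largest width and the largest height in the input. Both guarantees are asymptotic. The best published guarantees that we know of are factors of $O(1/\epsilon)$ and $9.45$, respectively.

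## 1 Introduction

Fernandez de la Vega and Lueker [9] gave an asymptotic polynomial time approximation scheme (APTAS) for one dimensional bin packing. In the plane no such scheme exists for rectangles unless $P=NP$, as Bansal and Sviridenko [5] showed. Correa and Kenyon [8] found that a slight enlargement of the bins removes this obstacle: rectangles that fit into OPT unit squares can be packed in polynomial time into OPT squares of side $1+\epsilon$. They deduced an approximation scheme for packing rectangles into a rectangle of minimum area. We ask whether these phenomena are due to the rectangular shape of the items or only to their convexity.

As in [8], items may not be rotated. For convex polygons, Alt, de Berg and Knauer [4] obtained a constant factor for the minimum area problem, and Aamand, Abrahamsen, Beretta and Kleist [2] extended their method to other objectives. Kurpisz and Suter [14] improved the factors to $9.45$ for minimum area, $21.89$ for strip packing, and $5.09$ for bin packing of polygons of diameter at most $1/10$. Their results also give a factor of $O(1/\epsilon)$ for arbitrary convex polygons and bins of side $1+\epsilon$. A recent account [1] still lists $9.45$ for minimum area.

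Approximation schemes are known in other settings. They exist for fat objects [3, 6] and for classes of polygons that satisfy certain uniformity conditions [16]. If arbitrary rotations are allowed, Merino and Wiese [15] fill one enlarged bin with optimal profit in quasi-polynomial time.

For a list $I$ of convex polygons, each of which fits in the unit square, let $\mathrm{OPT}(I)$ be the least number of unit squares into which $I$ can be packed by translations. Our main result is the following.

**THEOREM 1.1.** *For every $\epsilon>0$ there are a constant $c_\epsilon$ and a deterministic polynomial time algorithm $A$ that packs any such list $I$, by translations, into $A(I)$ squares of side $1+\epsilon$, where*
$$A(I)\le(1+\epsilon)\,\mathrm{OPT}(I)+c_\epsilon .$$

By [5], the same statement with unit squares would imply $P=NP$. For rectangles the theorem of [8] remains stronger, since it uses no extra bins.

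The second result involves no enlargement. It is asymptotic in the sense used for cuboids in [13]. Let $w_{\max}$ and $h_{\max}$ be the largest width and height of an input polygon, and let $\mathrm{OPT}_{\rm area}(I)$ be the least area of an axis-parallel rectangle into which $I$ can be packed by translations.

**THEOREM 1.2.** *For every $\epsilon>0$ there are a constant $c_\epsilon$ and a deterministic polynomial time algorithm that packs any list $I$ of convex polygons, by translations, into an axis-parallel rectangle of area at most*
$$(1+\epsilon)\,\mathrm{OPT}_{\rm area}(I)+c_\epsilon\,w_{\max}h_{\max}.$$

The usual schemes round the input to a few kinds of items, each occurring many times. This fails for translations. The direction of a needle of length $1$ and thickness $w$ matters to precision $w$, so $n$ needles may remain pairwise different after rounding. The holes between them must be filled with thinner needles of suitable directions, and this continues through about $\log n$ scales. Rounding a linear program in the standard way costs a constant number of bins at each scale, which is too much.

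In Section 2 we show that a packing can be reorganized as a hierarchy of trapezoids, which we call wedges. Only three simple kinds of subdivision are needed, and the average depth of the hierarchy does not depend on $n$.

In Section 3 we prove Theorem 1.1. We describe such hierarchies by a linear program and round it at random. This leaves too many wedges of some kinds and too few of others. The main point is that a wedge can be cut, without waste, into thinner wedges that cover the same range of directions. Errors made at different scales therefore cancel, and only their fluctuation has to be paid for.

In Section 4 we derive Theorem 1.2 and related results.

Several ingredients are borrowed. Removing items of intermediate size follows [8], and shifting is due to Hochbaum and Maass [12]. Enclosing polygons in parallelograms sorted by slope comes from [2, 4, 14]. Wiese [18] combined shrinking with a hierarchy of grids to find independent sets of convex polygons. Our view of a row of trapezoids as a walk on the line of slopes is in the spirit of Gilmore and Gomory [10]. Representing configurations by paths is the arc flow technique of [17].

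## 2 Wedge Packings

**2.1 Definitions and Preliminaries.** A packing consists of translates with disjoint interiors, and $X$ *fits* in $Y$ if $Y$ contains a translate of $X$. Input polygons have rational vertices and positive area. The *slope* of a line is $dx/dy$. The notation $O(\cdot)$ hides absolute constants, unless a subscript shows a dependence.

To *widen* a set by $\delta$ is to form its Minkowski sum with a horizontal segment of length $\delta$. A sequence of sets is *ordered* if, on all but finitely many horizontal lines, their nonempty sections are nonoverlapping intervals that appear from left to right. Convex polygons with disjoint interiors can always be listed in an ordered sequence [11].

**LEMMA 2.1.** *Let $X_1,\dots,X_k$ be an ordered sequence inside $X$. If each $X_i$ is widened by $\delta_i$, the resulting sets can be packed, in the same order, into $X$ widened by $\sum_i\delta_i$.*

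*Proof.* Move $X_i$ to the right by $\delta_1+\dots+\delta_{i-1}$. ∎

Join a lowest and a highest point of a convex polygon $P$ by a segment. The *bounding parallelogram* of $P$ is the smallest one that contains $P$ and has two horizontal sides and two sides parallel to this segment. Its area is at most twice that of $P$.

We use one result of [2, Theorem 6]: convex polygons of diameter at most $1/10$ and total area at most $1/10$ can be packed into the unit square in polynomial time.

**LEMMA 2.2.** *Let $0<\eta\le1$. Convex polygons of total area $\alpha$, each fitting in the unit square, can be packed in polynomial time into $O(\alpha/\eta+1)$ squares of side $1+2\eta$.*

*Proof.* By the result just quoted, the polygons of diameter at most $1/10$ need $O(\alpha+1)$ squares. The others have width or height at least $1/15$. By symmetry it suffices to treat those of height at least $1/15$.

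The bases of their bounding parallelograms have total length at most $30\alpha$. Give each polygon with base larger than $\eta$ its own square. Divide the rest into $O(\alpha/\eta+1)$ groups, each with total base at most $2\eta$ and with slopes of one sign. Place the bases of a group consecutively on a horizontal line, in order of increasing slope. The parallelograms do not overlap, and together they have width at most $1+2\eta$. ∎

For the rest of this section fix an integer $R\ge2$. The *row lines* are the lines $y\in\mathbb Z$, and a *row* is the strip between two consecutive ones. Translations must map row lines to row lines.

A *wedge* $(r;a,b,w)$ is a trapezoid, possibly a triangle, that spans $r\le R$ rows. Its left side has slope $a$, its right side has slope $b$, and its *width*, measured at half height, is $w\ge r|b-a|/2$. Its area is $rw$. Its *drift* is $b-a$, and its *window* is the open interval between $a$ and $b$.

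Two lines whose slopes differ by $\sigma$ avoid crossing within $r$ rows exactly when their horizontal distance at half height is at least $r\sigma/2$. Hence wedges $(r;a_i,b_i,w_i)$, $1\le i\le k$, can be packed in this order into $(r;a,b,w)$ if and only if
$$w\ \ge\ \sum_i w_i+\frac r2\Big(|a-a_1|+\sum_{i<k}|b_i-a_{i+1}|+|b_k-b|\Big).\tag{2.1}$$

The *size* of a wedge is $\bar w=w+r|b-a|/2$, so the wedge fits in the parallelogram $(r;a,a,\bar w)$. For a dyadic interval $J=[p,q)$, the *capacity* of $X=(r;a,b,w)$ at $J$ is
$$\mathrm{cap}(X,J)=w-\frac r2\big(|a-p|+|J|+|q-b|\big)-|J| .$$
Sorting the parallelograms by slope and applying (2.1) gives the following.

**OBSERVATION 2.1.** *Wedges with $r$ rows, left slopes in $J$, and total size at most $\mathrm{cap}(X,J)+|J|$ can be packed into $X$.*

Let $\gamma$ be a power of $1/2$ that is sufficiently small in terms of $R$. A *$\gamma$-tree* is a rooted tree of convex polygons with vertices on row lines, in which the children of each node can be packed into that node. Each internal node is a wedge $X=(r;a,b,w)$ of one of three kinds.

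- A *pattern* has $O_R(\gamma^{-R})$ children.
- The children of a *pass* are wedges with $r$ rows. They are packed so that their windows are disjoint and appear in increasing or in decreasing order. The window of each child has length at least $\gamma/2$ times its width.
- A *pool* comes with a dyadic interval $J$ of length at least $\gamma w$. Its children are wedges with $r$ rows, left slopes in $J$, and sizes at most $|J|/2$. Their total size is at most $\mathrm{cap}(X,J)$.

The *weight* of a tree is the sum of the areas of all its nodes. Besides its prescribed leaves, a tree may have empty wedges as leaves.

**2.2 Packing Wedges of Equal Height.** A *walk* is a sequence of wedges with $r$ rows, called *steps*, in which the right slope of each step equals the left slope of the next. A *run* is a nonempty sequence of consecutive steps. Placed side by side, the steps of a run form a wedge, with which we identify the run.

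**LEMMA 2.3.** *The steps of a walk of width $w$ are the leaves of a $\gamma$-tree of weight $O_R(w/\gamma)$ whose root is the walk widened by $O_R(\gamma w)$.*

*Proof.* Call a run $X$ *rising* if its drift exceeds $\gamma w(X)$, *falling* if its drift is less than $-\gamma w(X)$, and *flat* otherwise. Starting from the whole walk, we treat each run $X$ with at least two steps as follows.

(a) *$X$ is rising.* Cut off the shortest rising prefix, and repeat as long as what remains has a rising prefix. This gives rising runs $G_1,\dots,G_k$ and a remainder that is empty or not rising. The $G_i$ become the children of a pass, and $X$ becomes a pattern holding this pass and the remainder. Each $G_i$ becomes a pattern holding its last step and the run $G_i^-$ before that step, which is empty or not rising. We recurse on the remainder and on the $G_i^-$. Falling runs are treated symmetrically.

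(b) *$X$ is flat, and some prefix has drift of absolute value above $3\gamma w(X)$.* Then $X$ becomes a pattern holding that prefix and the rest, and we recurse on both.

(c) In all other cases we stop at $X$ for now.

Operations (a) and (b) refine a partition of the walk into runs. The sum of the absolute drifts of the parts never decreases, and it never exceeds $2w$. Operation (b) raises it by at least $4\gamma w(X)$. Operation (a), applied to a rising run, raises it by at least $2\gamma$ times the total width of the falling parts that it creates.

Every run to which (a) is applied is the whole walk, a part created by (b), or a part created by (a) from a run of the opposite direction. So the runs treated by (a) and (b) have total width $O(w/\gamma)$. The same bound holds for the nodes created so far.

Now let $X$ be a run at which we stopped, and put $v=w(X)$. All its slopes lie in an interval of length $6\gamma v$. As long as $X$ contains a flat run, remove an inclusion-minimal one. Replace it by one empty step with the same two outer slopes and the least possible width, or by nothing if these slopes agree. The new step is not flat, so the process ends.

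Each new step has at most $R\gamma/2$ times the width of the run it replaces. Hence the removed runs and the final walk have total width at most $(1+R\gamma)v$. The final walk contains no flat run, and a removed run contains none except itself. Split each removed run with several steps into two runs, using a pattern. The recursion then decomposes these runs and the final walk by operation (a) alone, with total weight $O_R(v/\gamma)$.

Let $\ell\in[6\gamma v,12\gamma v)$ be a power of two. Two adjacent dyadic intervals of length $\ell$ contain all slopes of $X$. For each such interval $J=[p,q)$ we form a pool. Its children are the removed runs of size at most $\ell/2$ with left slope in $J$. Its slopes are $p$ and $q$, and its width is the total size of its children plus $(1+r/2)\ell$. Only $O(1/\gamma)$ removed runs are too large for the pools.

A flat run has size at most $1+R\gamma/2$ times its width. Take the large runs sorted by left slope, then the two pools, then the final walk. By (2.1) they can be packed into $X$ widened by $\lambda v$, where $\lambda=O(R\gamma)\le1$. This wedge becomes a pattern with these children.

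Finally, multiply the widths of all ancestors of the runs from case (c) by $1+\lambda$. The children of every node still fit. The children of passes still satisfy the required bound, since $\lambda\le1$. ∎

**2.3 The General Case.** Let a wedge $C$ be tiled by convex polygons with vertices on row lines, called *pieces*. List the pieces in an ordered sequence. A sublist is *tight* if, in every row, its pieces are consecutive in the tiling of that row. It *spans* $r$ consecutive rows if it meets exactly these rows and each of the $r-1$ inner row lines passes through the interior of one of its pieces.

**LEMMA 2.4.** *A tight list of area $\mu$ that spans some rows lies between two parallel lines at horizontal distance $4R^2\mu$.*

*Proof.* In each row the list forms a trapezoid whose horizontal sides have length at most $2\mu$. For any two adjacent rows, some piece contains a segment that crosses both. Therefore the left sides of the two trapezoids meet the common row line within $2\mu$ of each other, and their slopes differ by at most $4\mu$. Adding up, every point of the list is within horizontal distance $2R^2\mu$ of the line through the lowest left side. ∎

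**LEMMA 2.5.** *The pieces are the leaves of a $\gamma$-tree of weight $O_R(\mathrm{area}(C)/\gamma)$ whose root is $C$ widened by $O_R(\gamma\,w(C))$.*

*Proof.* We prove the following claim by induction on $r$. The lemma follows by applying it to all pieces and adding a pattern as the root.

*Claim.* If a tight list $L$ of area $\mu$ lies within $r$ consecutive rows, its pieces are the leaves of $O_R(\gamma^{-r})$ trees of total weight $O_R(\mu/\gamma)$. The roots can be packed into the union of $L$ widened by $O_R(\gamma\mu)$.

For $r=0$ the list is empty. For $r\ge1$, repeatedly cut off the shortest prefix of $L$ that spans all $r$ rows, and call it a *block*. A tail that does not span the $r$ rows may remain.

A tight list that does not span the $r$ rows splits, at an unused row or an uncrossed row line, into at most two tight lists on fewer rows. So induction applies to the tail, and to each block without its last piece. The last piece is a tree by itself.

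Select every $(1/\gamma)$-th block, with an offset such that the selected blocks $V_1,\dots,V_k$ have total area at most $\gamma\mu$. By Lemma 2.4, $V_i$ lies between a line $\ell_i$ and a parallel line $\ell_i'$ at distance $\delta_i=4R^2\mathrm{area}(V_i)$ to its right.

Cut $L$ in front of each $V_i$, obtaining $L_0,\dots,L_k$. Every $V_i$ meets all $r$ rows. Hence $L_i$ lies to the right of $\ell_i$ if $i>0$, and to the left of $\ell'_{i+1}$ if $i<k$. Each $L_i$ contains at most $1/\gamma$ blocks. By induction and Lemma 2.1 it gives $O_R(\gamma^{-r})$ trees, whose roots can be packed into its union widened by $\Delta_i=O_R(\gamma\,\mathrm{area}(L_i))$.

For $0<i<k$, let $X_i$ be the wedge between $\ell_i$ and $\ell'_{i+1}$, widened by $\Delta_i$. Make it a pattern whose children are the roots obtained from $L_i$. Now move everything that belongs to $L_i$ to the right by $\sum_{l<i}(\Delta_l+\delta_{l+1})$, for each $i\le k$.

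After this move, $X_1,\dots,X_{k-1}$ abut and form a walk of width $O_R(\mu)$. The walk lies between the roots from $L_0$ and those from $L_k$. It is to the right of the original $V_1$ and to the left of the moved $V_k$. So everything lies in the union of $L$ widened by $\sum\Delta_i+\sum\delta_i=O_R(\gamma\mu)$.

If the walk is nonempty, replace it by the single tree of Lemma 2.3. This costs a further widening of $O_R(\gamma\mu)$ and a further weight of $O_R(\mu/\gamma)$. ∎

## 3 Packing Convex Polygons

Fix a small $\epsilon$ that is a power of $1/2$, and put $R=\epsilon^{-2/\epsilon}$. We prove Theorem 1.1 with $O(\sqrt\epsilon)$ in place of $\epsilon$. Let $n\ge4$ be an upper bound on the number of polygons.

We write $\mathrm{poly}(j)$ for a quantity bounded by $(j+2)^c$, where $c$ depends only on $\epsilon$. For each $j\ge0$ the algorithm uses a small power of two $\rho_j$ and numbers $C_j,N_j$. These are fixed in Section 3.3, and $1/\rho_j$, $C_j$, $N_j$ are all $\mathrm{poly}(j)$. We also put $\lambda_j=\epsilon/(j+1)^2$ and $\theta_j=1/(1+\lambda_j)$.

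**3.1 The Algorithm.**

**Input.** Replace each polygon $P$ by $(P+[0,\epsilon/n]^2)/(1+3\epsilon)$. We call the new polygons *items*. Some items will be *set aside* and packed at the end.

**Partitioning the Input.** For $q\in\{1,\dots,1/\epsilon\}$ let $g_j=\epsilon^{2q}R^{-j}$. An item of height $h$ is *medium* if $\epsilon g_j<h\le g_j/\epsilon$ for some $j\ge0$. Choose $q$ to minimize the area of the medium items, and set them aside. Every other item has a *level*: level $0$ if $h>g_0/\epsilon$, and level $j\ge1$ if $g_j/\epsilon<h\le\epsilon g_{j-1}$. Only the first $O_\epsilon(\log n)$ levels occur, and we consider only these.

At level $j$ the row lines are $y\in g_j\mathbb Z$, and we take $g_j$ as the vertical unit. Areas in the original units are called *true* areas.

**Rounding the Input.** Let $P$ be an item of level $j$. Translate $(1-\epsilon)P$ so that its lowest point is on a row line. The convex hull of its intersection with the row lines is the *core* of $P$.

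Let $u$ be the power of two for which the longest horizontal chord of the core has length in $[u,2u)$. On each row line, move the two ends of the core outward to multiples of $\rho_ju$. The resulting polygon, up to translation, is the *shape* of $P$. Its *scale* is $u$, and its *slope* is that of its left edge in its lowest row.

**Forming Clusters.** At level $j$ put $H=16/\rho_j$.

1. Divide the scales into bands $[H^i,H^{i+1})$, and set aside the items in every $(1/\epsilon)$-th band.
2. Consider a maximal group of consecutive remaining bands, with upper end $U$. Divide the slopes into intervals of length $HU$, and set aside the items of this group whose slope lies in every $(1/\epsilon)$-th interval.
3. The shapes of the group that lie in a maximal sequence of consecutive remaining intervals form a *cluster*.

In steps 1 and 2 we use the offset that removes the least area. A cluster is *small* if it has at most $N_j$ items, and *large* otherwise. Set aside all small clusters of levels $j>\log_2\log_2n$. For each remaining shape $S$, let $k_S$ be its number of items and $\alpha_S$ its true area.

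**Types and Plans.** A *type* of level $j$ is a wedge $T=(r;a,b,w)$ together with a power of two $u=u(T)\in[\epsilon/(16n),1]$, its scale, such that
$$a,b,w\in\rho_ju\,\mathbb Z,\qquad a\ne b,\qquad |a|,|b|\le3,\qquad u\le w\le4u .$$
Its *home* is the smallest dyadic interval that contains $a$ and has length at least $\bar w$. The *bin type* is $B=(1/g_0;\,0,\rho_0,1+2\epsilon)$, of level $0$ and scale $1$.

A *plan* says what to do with one copy of a type $T$, called its *head*. Let $T$ have level $j$, scale $u$ and $r$ rows. There are four kinds of plans.

- A *pattern* packs an ordered sequence of children into $T$. The children are level $j$ shapes, called *slots*, and level $j$ types of smaller area than $T$. All have scale at least $\rho_ju$. Their vertices are placed on row lines, at horizontal distances from the lower left corner of $T$ that are multiples of $\rho_j^2u/2$. A pattern may be empty.
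- A *pass* packs into $T$ a sequence of level $j$ types with $r$ rows and smaller area than $T$. Their windows are disjoint and appear in increasing or in decreasing order.
- A *pool* has no children. It provides the capacity $\mathrm{cap}(T,J)>0$ at one dyadic interval $J\subseteq[-8,8)$ with $|J|\ge\max\{\rho_ju,\epsilon/(16n)\}$.
- A *descent* requires $r=1$. Its only child is a type $T'$ of level $j+1$ such that $\theta_{j+1}T'$ fits in $T$, in the original units.

An *option* for a small cluster is a multiset of patterns. Each pattern has at least one slot, all slots belong to the cluster, and each shape $S$ has at most $k_S$ slots in total.

**The Linear Program.** For a given number $m$ of bins we use the following nonnegative variables.

- Each plan without slots in small clusters has a multiplicity.
- Each option has a weight, and the weights for each small cluster sum to $1$. An option contributes its patterns with its weight.
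- Each type $T$ has a number $d_T$ of copies *drawn* from pools.
- For each level, each number $r$ of rows, and each dyadic $J\subseteq[-8,8)$ of length at least $\epsilon/(16n)$, the variable $f_J$ is the capacity handed down to $J$ from longer intervals. It is $0$ if $|J|=8$. We suppress the level and $r$ in this notation.

Let $x_T$ be the number of plans with head $T$, let $x'_T$ be the number of occurrences of $T$ as a child, and let $s_S$ be the number of slots of shape $S$. For a given level and $r$, let $c_J$ be the total capacity provided at $J$, and let $d_J$ be the total size of the drawn copies with home $J$. These are linear functions of the variables. The constraints are
$$x_T=x'_T+d_T+m\,[T=B],\tag{3.1}$$
$$f_J+c_J\ \ge\ f_{J'}+f_{J''}+d_J,\tag{3.2}$$
$$s_S\le k_S,\qquad \sum_S(k_S-s_S)\alpha_S\le6\epsilon m,\tag{3.3}$$
$$\sum_{T\text{ of level }j}x_T\,u(T)\,g_j\le C_jm .\tag{3.4}$$
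In (3.2), $J'$ and $J''$ are the halves of $J$, and their terms are omitted for the shortest intervals. Find the least $m\in\{1,\dots,n\}$ for which there is a solution.

**Rounding the Solution.** Independently round each multiplicity and each $d_T$ to an adjacent integer, preserving its expectation. Independently choose one option for each small cluster, according to the weights. We make these choices deterministic at the end of the analysis.

**Output.** Carry out all chosen plans inside $m$ copies of $B$ and some additional wedges, as described in Lemma 3.6. Assign items to slots of their shapes for as long as possible. Keep the items that lie in the copies of $B$. Pack all other items by Lemma 2.2 with $\eta=\sqrt\epsilon$.

**3.2 Analysis of the Running Time.**

**LEMMA 3.1.** *A pattern of level $j$ has $\mathrm{poly}(j)$ children, and all its slots belong to one cluster. A cluster of level $j$ has $\mathrm{poly}(j)$ shapes, their areas differ by factors $\mathrm{poly}(j)$, and at most $2^{\mathrm{poly}(j)}$ patterns have a slot in it.*

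*Proof.* Let the head have scale $u$ and left slope $a$. Its horizontal chords have length at most $8u$. So each child has scale in $[\rho_ju,8u]$, area at least $\rho_ju/2$, and sides whose slopes are within $8u$ of $a$. In particular there are at most $8R/\rho_j$ children.

The scales of two slots differ by a factor less than $H$. Their slopes differ by at most $16u$, which is at most $H$ times either scale. Thus no removed band or interval separates them.

A shape of scale $v$ has area between $v/2$ and $3Rv$. It lies in a parallelogram of base $5v$, obtained by widening the bounding parallelogram of the core. So there are $\mathrm{poly}(j)$ shapes of a given scale and slope. A cluster allows $\mathrm{poly}(j)$ scales and slopes, and its scales differ by factors at most $H^{1/\epsilon}$. Finally, a pattern with a slot in the cluster has $\mathrm{poly}(j)$ possible heads, and each head allows $\mathrm{poly}(j)$ children and positions. ∎

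There are polynomially many types, pools and descents, and they can be listed directly. An option has at most $N_j$ patterns. A small cluster therefore has $2^{\mathrm{poly}(j)}$ options, which is polynomial because $j\le\log_2\log_2n$.

The other patterns with a given head are the paths in an acyclic graph of polynomial size. A vertex records the right boundary of the children placed so far, by two coordinates per row. An arc adds one child to the right of this boundary. Passes are represented in the same way. There a vertex records the direction, the last child, and the width used so far in (2.1).

We replace the multiplicities of these plans by flows in the graphs. This gives a linear program of polynomial size, whose solution decomposes into polynomially many paths. The constructions in Lemma 3.6 and in the proof of Theorem 1.1 involve polynomially many objects as well. So the running time is polynomial for fixed $\epsilon$.

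**3.3 Analysis of Correctness.** We write OPT for $\mathrm{OPT}(I)$.

**LEMMA 3.2.**

(i) *The items can be packed into OPT squares of side $1-\epsilon$.*

(ii) *The items set aside have true area at most $3\epsilon\,\mathrm{OPT}+O_\epsilon(1)$.*

(iii) *Every translate of an item $P$ contains a translate of its core with vertices on the row lines of its level. The core contains a translate of $(1-3\epsilon)P$, and hence a square of side $\epsilon/(4n)$.*

*Proof.* For (i), apply Lemma 2.1 to an optimal packing, first horizontally and then vertically, and use $(1+\epsilon)/(1+3\epsilon)\le1-\epsilon$.

For (ii), different values of $q$ give disjoint sets of medium items, and the same holds for different offsets. So each of the first three removals costs at most $\epsilon\,\mathrm{OPT}$. At level $j$, a group of bands with upper end $U$ has $O(1+1/U)$ clusters, and each of its items has true area $O(R\min\{U,1\}g_j)$. The small clusters of level $j$ therefore have true area at most $\mathrm{poly}(j)g_j\log_2 n$. For $j>\log_2\log_2n$ this is at most $\mathrm{poly}(j)(2/R)^j$, which sums to $O_\epsilon(1)$.

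For (iii), let $p,p'$ be a lowest and a highest point of $P$. Then $(1-\epsilon)P+\epsilon[p,p']\subseteq P$, and the segment $\epsilon[p,p']$ has height more than $g_j$. So $P'=(1-\epsilon)P$ can slide inside $P$ until its lowest point is on a row line.

Now let $p,p'$ be a lowest and a highest point of $P'$, and let $\delta=g_j/\mathrm{height}(P')\le\epsilon/(1-\epsilon)$. For $z\in P'$, the segment $(1-2\delta)z+2\delta[p,p']$ lies in $P'$, and each of its halves meets a row line. Its midpoint is therefore in the core. These midpoints form a translate of $(1-2\delta)P'$, and $(1-2\delta)(1-\epsilon)\ge1-3\epsilon$. ∎

**LEMMA 3.3.** *For suitable $\rho_j$ and $C_j$, the linear program is feasible for $m=\mathrm{OPT}$.*

*Proof.* **Cells.** Take the packing of Lemma 3.2(i), and shift it upward inside the unit squares by a uniformly random amount in $[0,g_0)$. An item of level $j\ge1$ is cut by a row line of level $j-1$ with probability at most $\epsilon$. Fix a shift for which the cut items have true area at most $\epsilon m$. Delete them and the items set aside, and replace the other items by their cores.

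The unit squares are the *cells* of level $0$. The level $j$ cores in a cell of level $j$ cut each of its rows into trapezoids. We call the uncovered trapezoids *gaps*. A core of a later level lies within one row of level $j$, and hence in one gap. A gap that contains a core is a cell of level $j+1$, with $R$ rows.

Each cell $C$ of level $j$ is tiled by its level $j$ cores and its gaps. Apply Lemma 2.5 to it with $\gamma=\gamma_j$, where $\gamma_j$ is $\lambda_j$ divided by a sufficiently large constant depending on $R$, rounded down to a power of two. Let $Q=\mathrm{poly}(j)$ bound the number of children of a pattern in this tree.

The total area of the nodes at depth $t$ does not increase with $t$. So for some $D=O_R(\gamma^{-2})$, the nodes at depth $D$ have total area at most $\gamma\,\mathrm{area}(C)$. Delete these nodes and everything in them. The cells of one level are disjoint, so over all levels we lose cores of true area at most $\sum_j\gamma_jm\le2\epsilon m$.

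Then delete every node that no longer holds a core of any level. By Lemma 3.2(iii), all remaining wedges have width at least $\epsilon/(8n)$.

**Turning nodes into types.** Write $\rho=\rho_j$, and put $\kappa=cQR\rho$ for a large absolute constant $c$. Choose $\rho$ with $1/\rho=\mathrm{poly}(j)$ so that $DR\kappa\le\gamma$.

Replace each core by its shape. For a wedge $X=(r;a,b,w)$ at depth $t$, let $u$ be the power of two with $u\le w<2u$. We replace $X$ by a type $\hat X$ of scale $u$. Its width is $w+(D-t)\kappa\,\mathrm{area}(X)$, rounded up to a multiple of $\rho u$. Its slopes are obtained by moving $a$ and $b$ by at most $2\rho u$ to distinct multiples of $\rho u$. For a child of a pass we move both slopes into the window, which has length at least $\gamma u/2$. For all other wedges we round $a$ down.

By (2.1) and $u\le\mathrm{area}(X)$:

- $X$ widened by $((D-t)\kappa-2R\rho)\,\mathrm{area}(X)$ fits in $\hat X$;
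- $\hat X$ fits in $X$ widened by $((D-t)\kappa+3R\rho)\,\mathrm{area}(X)$.

The second statement also holds for a core and its shape. The areas of the children of $X$ sum to at most $\mathrm{area}(X)$. By Lemma 2.1, the new children can be packed into $\hat X$ in their old order, with a width of $(\kappa-5R\rho)\,\mathrm{area}(X)$ to spare. In particular, every pass node gives a pass plan.

Suppose $X$ is a pool with interval $J$. The left slopes of its children stay in $J$ and their sizes at most double, so their homes lie in $J$. Their total size grows by at most $((D-t-1)\kappa+O(R\rho))\,\mathrm{area}(X)$. The capacity grows by at least $((D-t)\kappa-2R\rho)\,\mathrm{area}(X)$, which is more. So $X$ gives a pool plan, and we count its children as drawn copies.

Suppose $X$ is a pattern. Some children may have scale less than $\rho u$, and we wrap these as follows.

- A shape of scale $v<\rho u$ fits in a type of scale $2v$ and width $8v$ with the same rows. We put it there by a pattern with one child.
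- A type of scale less than $\rho u$ fits in a type of scale $\rho u$ and width $4\rho u$ with the same rows. We put it there by a pass with one child.

A wrapper has width $O(\rho u)$ and the same rows as the child it contains. So it fits in that child widened by $O(\rho u)$, and the spare width pays for all $Q$ children.

Finally, round the horizontal positions down to multiples of $\rho^2u/2$. The conditions for an ordered packing bound positions and their differences by such multiples, so they are preserved. Thus $X$ gives a pattern plan.

**Joining the levels.** By the choice of $\gamma$, the type at the root for $C$ fits in $C$ widened by $\lambda_jw(C)$. Since $C$ is convex and contains a horizontal segment of length $w(C)$, this type fits in $(1+\lambda_j)C$. For $j\ge1$ it is therefore the child of a descent whose head is the type of the gap $C$. For $j=0$ it is the child of a pattern with head $B$.

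These plans satisfy (3.1). Let $f_J$ be the total size of the drawn copies whose home lies in $J$ and whose pool has an interval strictly containing $J$. Then (3.2) holds. A shape has at most twice the area of its core, which gives (3.3). The types of level $j$, including wrappers, have total true area $O_R(m/\gamma_j)$, which gives (3.4) with $C_j=O_R(1/\gamma_j)$. By Lemma 3.1, the patterns with slots in a given small cluster form an option. ∎

The analysis of the rounding uses two elementary facts.

**LEMMA 3.4.** *Let $0\le Z_1\le\dots\le Z_t$ be random variables with $\mathbb EZ_t\le M$ and $\mathrm{Var}\,Z_i\le KM$ for all $i$, where $K\ge1$. Then $\mathbb E\max_i|Z_i-\mathbb EZ_i|=O(\sqrt K\,M^{2/3})$.*

*Proof.* If $M\le1$, bound the maximum by $Z_t+M$. Otherwise split the indices into $O(M^{1/3})$ intervals, on each of which $\mathbb EZ_i$ varies by at most $M^{2/3}$. By monotonicity the maximum is at most
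$$M^{2/3}+\Big(\sum(Z_i-\mathbb EZ_i)^2\Big)^{1/2},$$
where the sum runs over the ends of the intervals. The sum has expectation $O(KM^{4/3})$. ∎

**LEMMA 3.5.** *Let a real number $e_J$ be given for each interval $J$ in a finite forest obtained from disjoint intervals by repeated halving. Put*
$$\Delta(s)=\max\Big\{0,\ \max_{J\ni s}\sum_{J'\supseteq J}e_{J'}\Big\}.$$
*One can compute integers $\beta_J\ge0$ with $\sum_J\beta_J|J|=\int\lceil\Delta(s)\rceil\,ds$ such that $\sum_{J'\supseteq J}(\beta_{J'}-e_{J'})\ge0$ for all $J$.*

*Proof.* Going from the roots downward, choose each $\beta_J$ as small as possible. Then $\sum_{J\ni s}\beta_J=\lceil\Delta(s)\rceil$ for every $s$. ∎

To *carry out* the chosen plans means to give each of them its own copy of its head and to place its children there. All objects of level $j$ are scaled by $\theta_1\cdots\theta_j\ge1-\epsilon$.

**LEMMA 3.6.** *The chosen plans can be carried out inside $m$ copies of $B$ and additional wedges of expected true area at most $2\epsilon m+O_\epsilon(m^{2/3})$.*

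*Proof.* We consider one level $j$ at a time. Let $\zeta\le1/16$ be a power of two with $1/\zeta=\mathrm{poly}(j)$, to be fixed below. The symbols $x_T,c_J,d_J,f_J$ refer to the fractional solution.

A type with left slope $a$ and scale $u$ is *near* the slope $s$ if $|a-s|\le u/\zeta$. Let $M(s)$ be the sum of $x_T$ over the types near $s$. By (3.4), $\int M(s)\,ds\le2C_jm/(\zeta g_j)$. All integrals below are over a range of length $\mathrm{poly}(j)$, so Hölder's inequality gives
$$g_j\int\big(1+M(s)^{2/3}\big)ds\ \le\ \mathrm{poly}(j)\,g_j^{1/3}m^{2/3}.\tag{3.5}$$
Call an expected true area *negligible* if it is at most $\mathrm{poly}(j)\,g_j^{1/3}m^{2/3}$. Summed over all levels, negligible areas contribute $O_\epsilon(m^{2/3})$.

After rounding, a copy of a type is *demanded* whenever it is the head of a plan. It is *supplied* whenever it is a child, a drawn copy or a bin.

Call a random variable a *count* if it is a sum of independent nonnegative terms, each at most $\mathrm{poly}(j)$. The variance of a count is at most $\mathrm{poly}(j)$ times its mean. For any set of types whose windows share a point, the total demand and the total supply are counts. Indeed, patterns and options have $\mathrm{poly}(j)$ members, and the children of a pass have disjoint windows.

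**Placing the drawn copies.** Fix $r$. Let $\hat c_J$ and $\hat d_J$ be the values of $c_J$ and $d_J$ after rounding. Apply Lemma 3.5 with
$$e_J=\big((\hat d_J-d_J)-(\hat c_J-c_J)\big)/|J| .$$
A pool contributes at most $4/\rho_j$ to $\hat c_J/|J|$, and a drawn copy contributes at most $1$ to $\hat d_J/|J|$. The types involved are near every $s\in J$. Along the intervals that contain $s$, the partial sums of $\hat c_J/|J|$ and of $\hat d_J/|J|$ are therefore nondecreasing counts with means at most $\mathrm{poly}(j)M(s)$. Lemma 3.4 gives $\mathbb E\Delta(s)\le\mathrm{poly}(j)M(s)^{2/3}$.

At each $J$ add $\beta_J$ new pools of capacity $|J|$, each of area $O(R^2|J|)$. By (3.5) their area is negligible. Put $f'_J=f_J+|J|\sum_{J^*\supsetneq J}(\beta_{J^*}-e_{J^*})$, which is nonnegative. Then (3.2) becomes
$$f'_J+\hat c_J+\beta_J|J|\ \ge\ f'_{J'}+f'_{J''}+\hat d_J .$$

Process the intervals from short to long. At $J$, take the drawn copies with home $J$ and those left over from its halves. Put them into the pools at $J$, filling each pool until its capacity is reached or exceeded. The excess is at most $|J|$, so Observation 2.1 applies. By induction the copies left over at $J$ have total size at most $f'_J$. This is $0$ for the longest intervals, so all drawn copies are placed.

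**Balancing supply and demand.** Let $e_T$ be the demand for $T$ minus its supply. By (3.1) both have mean $x_T$. Hence $\mathbb E|e_T|\le2x_T$ and $\mathbb Ee_T^2\le\mathrm{poly}(j)x_T$. We first match supplied copies with demands of the same type. This leaves $e_T$ missing copies if $e_T>0$, and $-e_T$ surplus copies if $e_T<0$.

The *class* of a wedge $(r;a,b,w)$ with $a\ne b$ is the pair $(r,\,w/(b-a))$. The types of level $j$ fall into $\mathrm{poly}(j)$ classes. Within a class, a wedge is determined by its window, and its area is at most $4R/\rho_j$ times the length of the window.

Moreover, *any partition of the window into intervals corresponds to a partition of the wedge into wedges of the same class*. To see this, cut along lines through the point where the two extended sides meet.

We now use a shifted copy of the dyadic intervals, of lengths at most $1/\zeta$. A type of scale $u$ is *good* if its window $W_T$ lies in one such interval of length $u/\zeta$, which we call $J_T$. Since $|W_T|\le8u$, a random shift makes $T$ bad with probability at most $8\zeta$. Before rounding, fix a shift for which the bad types contribute at most $8\zeta C_jm$ to the left side of (3.4). Only polynomially many shifts need to be compared. Missing copies of bad types are simply added as new wedges, of expected true area $O(R\zeta C_jm)$.

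Let $W_T^-\subseteq W_T\subseteq W_T^+$ be the inner and outer approximations of the window by shifted dyadic intervals of length $\zeta u$, ignoring endpoints. Fix a class, and call its wedge with window $J$ a *layer* over $J$. A layer can be cut into layers over the two halves of $J$. We convert copies into layers as follows.

- A surplus copy of $T$ yields one layer over each interval of length $\zeta u$ in $W_T^-$.
- A missing copy of a good type $T$ is cut out of one layer over $J_T$. What remains yields one layer over each interval of length $\zeta u$ in $J_T\setminus W_T^+$.

Let $e_J$ be the number of layers consumed at $J$ minus the number yielded there. Apply Lemma 3.5 and add $\beta_J$ new layers over each $J$. Process the intervals from long to short, halving all unused layers. Then a layer is available whenever one is needed.

It remains to bound $\Delta(s)$. For $J\ni s$ of length $v$, the sum $\sum_{J'\supseteq J}e_{J'}$ is at most
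$$\sum_{\substack{\zeta u(T)\ge v\\ s\in W_T}}e_T\ +\sum_{\substack{T\text{ good},\ s\in J_T\\ \zeta u(T)<v\le u(T)/\zeta}}|e_T|\ +\sum_{s\in W_T^+\setminus W_T^-}|e_T|,$$
where $T$ ranges over the class. The first sum covers the types whose conversion is complete at length $v$. The second covers those that may have taken a layer and not yet returned the remainder. The third corrects for the approximation of the windows.

As $v$ decreases, the first sum is the difference of two nondecreasing counts with equal means, each at most $M(s)$. By Lemma 3.4 its maximum over $v$ has expectation at most $\mathrm{poly}(j)M(s)^{2/3}$.

The second sum has $\mathrm{poly}(j)$ terms, all for types near $s$. For every $v$ it is at most $\mathrm{poly}(j)\big(\sum_{T\text{ near }s}e_T^2\big)^{1/2}$. This has expectation at most $\mathrm{poly}(j)M(s)^{1/2}$.

By (3.5), the first two sums give a negligible area, also after summing over the classes.

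The integral of the third sum is at most $\sum_T2\zeta u(T)|e_T|$. By (3.4), over all classes it gives an expected true area $O(R\zeta C_jm/\rho_j)$. Choose $\zeta$ so that this and the area for the bad types are together at most $\lambda_jm$. Since $\sum_j\lambda_j\le2\epsilon$, the claimed bound follows.

Finally, every copy is a bin, lies in an additional wedge, or lies in a copy that has an earlier level or the same level and a larger area. So there are no circular dependencies, and positions can be assigned from the outside in. ∎

**Proof of Theorem 1.1.** By Lemma 3.3 we have $m\le\mathrm{OPT}$. By Lemma 3.2(iii), the slot given to an item $P$ contains a translate of $(1-\epsilon)(1-3\epsilon)P$, and hence of $(1-4\epsilon)P$. We bound the expected true area of the items that do not end up in a copy of $B$.

The items set aside are covered by Lemma 3.2(ii). The items in additional wedges have at most twice the true area of these wedges, which Lemma 3.6 bounds. An item has at most twice the area of its shape, so the items without a slot have true area at most
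$$2\sum_S\alpha_S\max\{0,\,k_S-\hat s_S\},$$
where $\hat s_S$ is the number of slots after rounding.

In a small cluster we always have $\hat s_S\le k_S$, so each maximum has expectation $k_S-s_S$. In a large cluster the maximum is at most $k_S-s_S+|\hat s_S-s_S|$. Here $\hat s_S$ is a count with mean at most $k_S$. If the cluster has $N$ items, Lemma 3.1 gives
$$\sum_S\alpha_S\,\mathbb E|\hat s_S-s_S|\ \le\ \mathrm{poly}(j)\sqrt N\,\min_S\alpha_S .$$
We choose $N_j=\mathrm{poly}(j)$ so that for $N>N_j$ this is at most $\epsilon$ times the true area of the items of the cluster. Together with (3.3), the expected true area of all leftover items is
$$O(\epsilon)\,\mathrm{OPT}+O_\epsilon(\mathrm{OPT}^{2/3})\ \le\ O(\epsilon)\,\mathrm{OPT}+O_\epsilon(1).\tag{3.6}$$

We now remove the randomness. The integrals above are sums of polynomially many terms. Bound $\lceil\Delta\rceil$ by $\Delta+1$. Wherever we used $\mathbb E|e_T|\le2x_T$, bound $|e_T|$ by demand plus supply. Our estimates then bound the leftover area by an explicit expression whose expectation satisfies (3.6). This expression is an affine function of the indicator variables of the random choices, plus a nonnegative combination of polynomially many terms $\sqrt Y$. Each $Y$ is a sum of squares of affine functions.

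Drop the terms with $\mathbb EY=0$. Replace every other $\sqrt Y$ by the upper bound $(Y/\tau+\tau)/2$, where $\tau$ is a rational number within a factor $2$ of $\sqrt{\mathbb EY}$. The result is a quadratic polynomial whose expectation still satisfies (3.6). Its conditional expectations can be computed exactly. So we can fix the choices one at a time without increasing the expectation.

By Lemma 2.2 the leftover items now need $O(\sqrt\epsilon)\,\mathrm{OPT}+O_\epsilon(1)$ squares of side $1+2\sqrt\epsilon$. Each copy of $B$ fits in a square of side $1+3\epsilon$, which we scale by $1/(1-4\epsilon)$ to restore the items. Scaling all squares by $1+3\epsilon$ then restores the input polygons. We obtain at most $(1+O(\sqrt\epsilon))\,\mathrm{OPT}+O_\epsilon(1)$ bins of side $1+O(\sqrt\epsilon)$. ∎

## 4 Concluding Remarks and Related Problems

When the polygons are small, the enlargement of the bins can be traded for a few more bins.

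**LEMMA 4.1.** *Fix $0<\delta\le1/100$. Suppose that convex polygons of width and height at most $\delta$ can be packed into axis-parallel rectangles of total area $\alpha$. Then, without knowing these rectangles, we can pack the polygons in polynomial time into $(1+O(\sqrt\delta))\alpha+O_\delta(1)$ unit squares.*

*Proof.* Enlarge the polygons and the rectangles by the factor $1+\delta$, and overlay a randomly shifted grid of spacing $\sqrt\delta$. For some shift, the polygons cut by the grid have area $O(\sqrt\delta\,\alpha)$. They need $O(\sqrt\delta\,\alpha+1)$ unit squares, by the result of [2] quoted in Section 2.1.

The other polygons lie in rectangles with sides at most $\sqrt\delta$ and total area $(1+\delta)^2\alpha$. Next-Fit-Decreasing-Height [7] packs such rectangles so that every unit square but the last is filled to $1-O(\sqrt\delta)$. So the enlarged list has optimum at most $(1+O(\sqrt\delta))\alpha+O(1)$. Apply Theorem 1.1 to it with $\epsilon=\delta$, and scale back. ∎

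**Proof of Theorem 1.2.** Scaling the two axes separately preserves translational packings and ratios of areas. Scale so that $w_{\max}=h_{\max}=\delta$, where $\delta$ is a small constant times $\epsilon^2$. Apply Lemma 4.1 and place the squares in a line. The resulting rectangle has area at most $(1+\epsilon)\mathrm{OPT}_{\rm area}(I)+O_\epsilon(1)$. In these units $1=w_{\max}h_{\max}/\delta^2$, which gives the stated additive term. ∎

Lemma 4.1 has two further consequences that involve no enlargement. For convex polygons of width and height at most $\delta$, bin packing by translations has asymptotic ratio $1+O(\sqrt\delta)$. For convex polygons of width at most $\delta$, we can pack a strip of width $1$ to at most $1+O(\sqrt\delta)$ times the optimal height plus $O_\delta(h_{\max})$. For the latter, scale vertically so that $h_{\max}=\delta$ and stack the squares.

Our additive constants are very large, and the method does not remove them. When OPT is bounded, a given direction may be used by only a few tall wedges, and the rounding errors in Lemma 3.6 have no room to cancel. Our results therefore do not decide whether convex polygons that fit in one unit square can be translated into one square of side $1+\epsilon$ in polynomial time, as rectangles can [8].

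The argument is also confined to the plane. Convex bodies in space need not admit the order used in Lemma 2.1. In addition, bodies of small total volume may require a large container [1], so Lemma 2.2 has no direct analogue.
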